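# The Speed Needed for General Flow-Time Costs in Online Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online clairvoyant preemptive scheduling on $m$ unrelated machines to minimize $\sum_j f_j(F_j)$. Here $F_j$ is the flow-time of job $j$, and $f_j$ is a non-decreasing cost function that may depend on the job but not on the machine. In this generality no constant speed gives a constant competitive ratio. We determine how the necessary speed grows with the steepness of the costs.

1. If $f_j(2z)\le 2^k f_j(z)$ for all $j$ and $z$, with $k\ge2$, then a deterministic non-migratory algorithm is $O(\log k)$-speed, $4$-competitive. No convexity, concavity or smoothness is assumed. Speed $\Omega(\log k)$ is necessary for a ratio independent of $k$, even on one machine.
2. For the weighted $\ell_k$-norm of flow-time, a ratio independent of $k$ and $m$ is achievable exactly at speeds $\Omega(\log k)$. For every speed $s$ above an absolute constant, the optimal ratio is $k^{\Theta(1/s)}$ for large $k$. Earlier algorithms have ratios linear in $k$ at constant speed.
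3. Without a growth condition, even one common convex cost function can be very hard. For $\sum_j w_jf(F_j)$ with $f(z)=e^z-1-z$, a bounded ratio requires speed $\Omega(m/\log^2m)$, whereas speed $O(m)$ suffices for every common $f$.

The three lower bounds hold for randomized algorithms with migration.

## 1 Introduction

Jobs arrive over time at a set of unrelated machines. When job $j$ arrives, the scheduler learns its processing time on each machine and a non-decreasing function $f_j$. If the job stays in the system for time $F_j$, it costs $f_j(F_j)$. The goal is to minimize the total cost. This is the online, multi-machine form of the general scheduling problem of Bansal and Pruhs [8]. It includes weighted flow-time, its $\ell_k$-norms, stretch, soft deadlines, and workloads that mix these criteria.

Even for weighted flow-time on one machine, no online algorithm has a constant competitive ratio [7, 16]. The usual remedy is resource augmentation [15]. An algorithm is *$s$-speed, $c$-competitive* if, on machines of speed $s$, its cost is at most $c$ times the offline optimum at unit speed.

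Two results of Im, Moseley and Pruhs [14] frame the single-machine case. If all jobs share one cost function up to weights, speed $2+\epsilon$ gives a constant ratio, whatever that function is. If jobs have arbitrary cost functions of their own, no constant speed does.

Nguyen [17] used Lagrangian duality to treat a common cost function $f$ on unrelated machines. His algorithm needs only speed $1+\epsilon$, but $f$ must be convex and satisfy several growth conditions, among them $zf'(z)\le kf(z)$. The ratio deteriorates with $k$. For $f(z)=z^k$ it is exponential in $k$, and it is still linear in $k$ after taking the $k$-th root.

This leaves a basic question: *how much speed makes the competitive ratio independent of the cost functions?* We show that the answer is governed by the growth exponent $k$, and that it is logarithmic in $k$.

### 1.1 Approach and Contributions

We say that $f$ has *index* $k\ge1$ if $f(2z)\le2^kf(z)$ for all $z>0$. The condition $zf'(z)\le kf(z)$ implies this. Concave costs have index $1$. Polynomials of degree $k$ with non-negative coefficients have index $k$, and so does a cost that jumps by a factor $2^k$ at a deadline.

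As in [2, 17], we put a Lagrange multiplier, or *price*, on the capacity of each machine at each time. The algorithm departs from those works in two ways.

First, it does not dispatch a job on arrival. The job is offered in batches of geometrically increasing time scales. Each batch weighs the current prices against the cost of waiting for the next scale.

Second, the prices are generated by the jobs. Every dispatched job carries a *risk*, which grows multiplicatively when much shorter jobs are sent to its machine and decays otherwise. The price of a machine is the rate at which additional work increases these risks.

The logarithm has a simple source. A cost of index $k$ calls for a risk that changes by a constant factor over a $1/k$ fraction of the job's time scale. Such a price is stable only for batches that are about $k$ times shorter. Prices control all of those batches together, however many scales they span. Only $O(\log k)$ scales remain, and each is paid for with a constant amount of speed.

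Our results are as follows.

1. In Section 3 we give an $O(\log 2k)$-speed, $4$-competitive algorithm for job-dependent costs of index $k$ on unrelated machines (Theorem 1). It is non-migratory but competes with the migratory optimum. It needs neither the speed nor the largest index in advance. We prove a matching lower bound on the speed for a single machine (Theorem 2).
2. In Section 4 we consider the weighted $\ell_k$-norm. At speed $s\ge4000$ we obtain the ratio $4k^{208/s}$. We prove the lower bound $k^{1/\lceil8s\rceil}/128$ for $k\ge2^{\lceil8s\rceil}$ (Theorem 3). Thus speed $\Theta(\log k)$ is the threshold for a constant ratio. Deterministic algorithms that dispatch on arrival need speed $\Omega(k)$, so delaying the dispatch saves an exponential amount of speed.
3. In Section 5 we show that the single-machine theorem of [14] for a common cost function fails on unrelated machines almost as badly as possible. For a fixed smooth convex function, speed $\Omega(m/\log^2m)$ is necessary. Running one machine at a time, at speed $3m$, is always sufficient (Theorem 4).

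We do not optimize constants. Theorem 1 says nothing about speeds close to $1$, and it does not allow the machine-dependent weights permitted in [17].

### 1.2 Related Work

Chadha et al. [9] gave the first $(1+\epsilon)$-speed constant-competitive algorithm for weighted flow-time on unrelated machines. Im and Moseley [13] extended this to $\ell_k$-norms. Anand, Garg and Kumar [2] and Nguyen [17] gave analyses by duality. These algorithms dispatch jobs on arrival, and their ratios for the $\ell_k$-norm grow linearly in $k$.

For job-dependent costs, Angelopoulos, Lucarelli and Nguyen [3] treat concave functions on one machine. Etesami [11] treats general costs on one machine and convex costs on unrelated machines, with guarantees that depend on the curvature of the functions. We know of no earlier algorithm that is constant-competitive at speed $o(k)$ on unrelated machines, even for $\sum_jw_jF_j^k$.

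Anand et al. [1] showed that no constant speed gives a constant ratio for maximum stretch under restricted assignment. Theorem 3 is a quantitative counterpart for finite $k$, and it uses the pairing idea of Azar, Naor and Rom [6]. Theorem 2 is a quantitative form of the lower bound in [14], in the spirit of the speed-up lower bounds for overloaded systems of Chrobak et al. [10]. A nearly linear dependence on $m$, as in Theorem 4, is known for the different problem of assigning temporary tasks on arrival [4].

Several ingredients of the algorithm are classical. Geometric batching appears in [12], and [1] uses batching with LP rounding for maximum flow-time. Multiplicative prices come from online load balancing [5], and the rounding is due to Shmoys and Tardos [18]. The level-set argument in Lemma 6 is the usual proof of the dyadic Carleson embedding.

## 2 Preliminaries

There are $m$ machines and finitely many jobs. Job $j$ has a release time $r_j\ge0$ and processing times $p_{ij}\in(0,\infty]$, with $p_j:=\min_ip_{ij}<\infty$. On machine $i$ at speed $s$, it receives a fraction $s/p_{ij}$ of its processing per unit of time. Preemption is allowed, and no job runs on two machines at once. The completion time is $C_j$ and the flow-time is $F_j=C_j-r_j$.

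The cost function $f_j:(0,\infty)\to(0,\infty)$ is non-decreasing. In Sections 3 and 4 it comes with an index $k_j\ge1$, so that

$$f_j(\lambda z)\le(2\lambda)^{k_j}f_j(z)\qquad\text{for all }\lambda\ge1,\ z>0. \tag{1}$$

All data of job $j$ are revealed at time $r_j$. The offline schedule has unit speed and may migrate jobs. We denote its flow-times by $F_j^*$ and its cost by $\mathrm{OPT}$. Randomized algorithms face an oblivious adversary.

**Lemma 1 (Shmoys and Tardos [18]).** *Suppose that assigning job $j$ to machine $i$ costs $c_{ij}$ and adds load $p_{ij}\ge 0$. Given a fractional assignment that has load at most $T$ on each machine and uses only pairs with $p_{ij}\le T'$, one can find in polynomial time an integral assignment of no greater cost and with load at most $T+T'$ on each machine.*

**Lemma 2.** *Let $q_{ij}$ be the time the offline schedule spends on job $j$ on machine $i$. Then $F_j^*\ge p_j$. Moreover, there are $x^*_{ij}\ge0$ with $\sum_ix^*_{ij}=1$ and $p_{ij}x^*_{ij}\le2q_{ij}$, such that $x^*_{ij}>0$ only if $p_{ij}\le2F_j^*$.*

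*Proof.* We have $\sum_iq_{ij}/p_{ij}=1$ and $\sum_iq_{ij}\le F_j^*$, which gives the first claim. Machines with $p_{ij}>2F_j^*$ contribute at most $1/2$ to the first sum. Delete their terms and normalize the remaining ones. □

The lower bounds use *interval trees*. Every node $v$ is an interval $[r_v,d_v)$ of length $|v|$. The root is $[0,T)$, and the children of a node divide it into equal consecutive parts. For an instance $J$, let $J_t$ consist of the jobs released before time $t$.

**Lemma 3.** *Let $J$ have $n$ jobs with deadlines $d_j$, and suppose no schedule of speed $s$ meets all of them. For every randomized online algorithm of speed $s$, there is a job $j$ that misses its deadline with probability at least $1/n$ on the instance $J_{d_j}$.*

*Proof.* On $J$ some job always misses its deadline, so a fixed job $j$ does so with probability at least $1/n$. Before time $d_j$, the algorithm behaves identically on $J$ and on $J_{d_j}$. □

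## 3 Job-Dependent Cost Functions of Flow-Time

**The Problem.** We minimize $\sum_jf_j(F_j)$, where $f_j$ has index $k_j\le k$. The algorithm has an integer parameter $R\ge2$. The main case is $R=2$, and larger values are used in Section 4.

### 3.1 The Algorithm

**Batches.** A *scale* is a number $\tau=R^a$ with $a\in\mathbb Z$. A *batch* is a pair $b=(t,\tau)$, where $t$ is a positive multiple of the scale $\tau$. Its *window* is $[t,t+\tau)$. Any two windows are nested or disjoint.

The *first scale* of job $j$ is the smallest scale $\tau$ with $6\tau>p_j$. Starting from that scale, and until it is dispatched, $j$ is *offered* once at every scale $\tau$, in the batch $(t,\tau)$ with $t-\tau\le r_j<t$. These times $t$ are non-decreasing in $\tau$. Non-empty batches are executed in order of time, and batches with equal time in increasing order of scale.

If $j$ is dispatched in the batch $(t_j,\tau_j)$, its *horizon* at time $t\ge t_j$ is

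$$h_j(t)=\max\{\tau_j,\ t-t_j\}.$$

Put $B_j=\lceil224k_j\rceil$. Job $j$ *watches* the batch $(t,\tau)$ if it was dispatched in an earlier batch and $h_j(t)\ge B_j\tau$.

**Dual Variables.** At its dispatch, job $j$ receives the *risk*

$$\Psi_j=\Psi_j^0:=f_j(6\tau_j/R).$$

The risk is maintained forever, also after $j$ is completed. Between batches it decays according to

$$\frac{d\Psi_j}{dt}=-112\,\frac{k_j\Psi_j(t)}{h_j(t)}. \tag{2}$$

The *price* of machine $i$ in the batch $b=(t,\tau)$ is

$$y_i(b)=\sum_{j\text{ dispatched to }i,\ j\text{ watches }b}\frac{k_j\Psi_j}{h_j(t)},$$

where the risks are taken just before $b$. Let $L_i(b)$ be the total processing time of the jobs that $b$ dispatches to $i$. After $b$, every job $j$ on machine $i$ that watches $b$ is updated by

$$\Psi_j\leftarrow\Psi_j\Bigl(1+\frac{k_jL_i(b)}{h_j(t)}\Bigr). \tag{3}$$

These updates increase the sum of the risks by exactly $P(b):=\sum_iy_i(b)L_i(b)$.

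**Assignment Policy.** In the batch $b=(t,\tau)$, solve the following linear program over the offered jobs. It has a variable $x_{ij}\ge0$ for every pair with $p_{ij}\le12\tau$.

$$\begin{aligned}\min\quad&\sum_{i,j}y_i(b)\,p_{ij}x_{ij}+\sum_jf_j(6\tau)\Bigl(1-\sum_ix_{ij}\Bigr)\\ \text{subject to}\quad&\sum_ix_{ij}\le1\qquad\forall j,\\&\sum_jp_{ij}x_{ij}\le14\tau\qquad\forall i.\end{aligned}$$

Treat postponement as an extra machine on which job $j$ has size $0$ and cost $f_j(6\tau)$, and apply Lemma 1. Dispatch the jobs assigned to real machines and postpone the others. The cost of this choice is at most the optimum of the program, and

$$L_i(b)\le26\tau\qquad\text{for all }i. \tag{4}$$

**Scheduling Policy.** Each machine runs, among the unfinished jobs dispatched to it, one with the smallest horizon. Ties are broken by a fixed order of the jobs.

**Theorem 1.** *Suppose every $f_j$ has index $k_j\le k$ and the speed satisfies $s\ge2000+104\log_Rk$. Then*

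$$\sum_jf_j(2F_j/R)\le4\,\mathrm{OPT}.$$

*In particular, for $R=2$ the algorithm is $O(\log 2k)$-speed, $4$-competitive.*

### 3.2 Analysis

**Lemma 4.** *Every job is dispatched, and only finitely many batches are non-empty.*

*Proof.* Take a scale $\tau$ larger than $\sum_jp_j$ and than all release times. Every job that reaches this scale is offered in the batch $(\tau,\tau)$. A previously dispatched job has $\tau_j\le t_j\le\tau$, hence $h_j(\tau)\le\tau$, and so it does not watch this batch. All prices are therefore zero. Sending each offered job to its fastest machine is feasible and costs zero. Postponing a job has positive cost, so no job is postponed. □

Define the finite quantities

$$D=\sum_j\Psi_j^0,\qquad P=\sum_bP(b).$$

We first bound the cost of the algorithm by $D+P$, and then bound $D+P$ by $4\,\mathrm{OPT}$.

**Lemma 5.** *At the speed stated in Theorem 1, $f_j(2F_j/R)\le\sup_t\Psi_j(t)$ for every job $j$. Consequently, $\sum_jf_j(2F_j/R)\le D+P$.*

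*Proof.* Let $i$ be the machine of $j$, and put $X=C_j-t_j$. Then $F_j\le\tau_j+X$. If $X\le2\tau_j$, we get $f_j(2F_j/R)\le f_j(6\tau_j/R)=\Psi_j^0$. Assume from now on that $X>2\tau_j$.

Let $W(x)$ be the load placed on $i$ by the batches that $j$ watches and whose time is less than $t_j+x$. We claim that

$$W(x)\ge450x\qquad\text{for }2\tau_j\le x\le X. \tag{5}$$

Machine $i$ is busy at every time $t\in[t_j+\tau_j,t_j+x)$. The job $j'$ that it runs satisfies $h_{j'}(t)\le h_j(t)=t-t_j$, so $t_{j'}\ge t_j$ and $\tau_{j'}\le x$. Hence the batches with time in $[t_j,t_j+x)$ and scale at most $x$ place load at least $s(x-\tau_j)\ge sx/2$ on $i$.

Suppose $j$ does not watch such a batch $(t,\tau)$. Then either $t=t_j$ or $h_j(t)<B_j\tau$. In both cases $t<t_j+B_j\tau$. So there are at most $\min\{B_j,2x/\tau\}$ unwatched batches of scale $\tau$. By (4):

- the scales $\tau\le x/B_j$ contribute unwatched load at most $26B_j\sum_{\tau\le x/B_j}\tau\le52x$;
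- each of the at most $\lceil\log_RB_j\rceil$ scales in $(x/B_j,x]$ contributes at most $52x$.

Since $\lceil\log_RB_j\rceil\le9+\log_Rk$, we obtain

$$W(x)\ge\bigl(s/2-520-52\log_Rk\bigr)x\ge450x,$$

which is (5).

Put $\lambda=X/(2\tau_j)>1$ and $\Lambda=1+\ln\lambda$. Write $1/h=\int_h^\infty z^{-2}\,dz$. For $z\ge\tau_j$, every batch with time $t\in[t_j,t_j+z)$ has $h_j(t)\le z$. Summing over the watched batches $b=(t,\tau)$ with $t<C_j$ therefore gives

$$\sum_b\frac{L_i(b)}{h_j(t)}\ \ge\ \int_{2\tau_j}^X\frac{W(z)}{z^2}\,dz+\frac{W(X)}{X}\ \ge\ 450\Lambda .$$

In each update (3) we have $k_jL_i(b)/h_j(t)\le26k_j/B_j\le1$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, these updates increase $\ln\Psi_j$ by at least $225k_j\Lambda$ in total. By (2), the decay up to time $C_j$ decreases $\ln\Psi_j$ by

$$112k_j\bigl(1+\ln(X/\tau_j)\bigr)\le224k_j\Lambda .$$

Thus $\sup_t\Psi_j(t)\ge e^{k_j\Lambda}\Psi_j^0=(e\lambda)^{k_j}\Psi_j^0$. On the other hand, $F_j\le3X/2$, so (1) gives

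$$f_j(2F_j/R)\le f_j(\lambda\cdot6\tau_j/R)\le(2\lambda)^{k_j}\Psi_j^0 .$$

This proves the first statement. The second follows because $\Psi_j$ never exceeds $\Psi_j^0$ plus the sum of its increments, and all increments together add up to $P$. □

The multiplier of the capacity constraint of machine $i$ at time $t$ is

$$Y_i(t)=\sum_{j\text{ dispatched to }i\text{ by time }t}\frac{k_j\Psi_j(t)}{h_j(t)} .$$

By (2), the sum of the risks decays at rate $112\sum_iY_i(t)$. This sum receives $D+P$ in total and remains non-negative. Hence

$$112\sum_i\int_0^\infty Y_i(t)\,dt\le D+P. \tag{6}$$

For a batch $b=(t,\tau)$, let $J(b)$ be the set of jobs for which $b$ is the last or the second-to-last offer. Each job belongs to at most two of these sets. With $x^*$ from Lemma 2, define

$$S(b)=\{j\in J(b):F_j^*\le6\tau\},\qquad A_i(b)=\sum_{j\in S(b)}p_{ij}x^*_{ij}.$$

The next lemma bounds what the offline assignment would pay at the algorithm's prices. Its constant does not depend on the number of scales.

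**Lemma 6.** *For every machine $i$, $\ \sum_by_i(b)A_i(b)\le56\int_0^\infty Y_i(t)\,dt$.*

*Proof.* We first show that a price persists during the window of its batch. Let $j$ watch $b=(t,\tau)$, and let $t<t'<t+\tau$. Then $h_j(t')\le h_j(t)+\tau\le\frac{225}{224}h_j(t)$. Between the execution of $b$ and time $t'$, the risk $\Psi_j$ decreases by a factor of at most $\exp(112k_j\tau/h_j(t))\le e^{1/2}$. Since $\frac{225}{224}e^{1/2}<2$, we get

$$y_i(b)\le2Y_i(t')\qquad\text{for }t<t'<t+\tau. \tag{7}$$

Next, let $I=[a,a+\sigma)$ be a window, and let $b=(t,\tau)$ have its window inside $I$. A job of $S(b)$ is released no earlier than $t-\tau\ge a-\sigma$. The offline schedule completes it by $t+6\tau\le a+6\sigma$. So all such jobs are processed offline within one interval of length $7\sigma$. Each job is counted at most twice, and $p_{ij}x^*_{ij}\le2q_{ij}$. Therefore

$$\sum_{b:\ \text{window of }b\ \subseteq\ I}A_i(b)\le28\sigma. \tag{8}$$

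Fix $\theta>0$ and consider the batches with $y_i(b)>\theta$. The maximal windows among them are disjoint, and by (7) we have $Y_i>\theta/2$ in their interiors. Applying (8) to each of these windows gives

$$\sum_{b:\ y_i(b)>\theta}A_i(b)\le28\,\bigl|\{t:Y_i(t)>\theta/2\}\bigr| .$$

Integrating over $\theta$ proves the lemma. □

**Lemma 7.** $\ D+P\le\sum_b\sum_iy_i(b)A_i(b)+2\,\mathrm{OPT}$.

*Proof.* Fix $b=(t,\tau)$. Assign the jobs of $S(b)$ according to $x^*$, and postpone all other offered jobs. This is feasible for the linear program of $b$. Indeed, it uses only pairs with $p_{ij}\le2F_j^*\le12\tau$. Also, the offline schedule processes the jobs of $S(b)$ within $[t-\tau,t+6\tau]$, so $A_i(b)\le14\tau$.

The algorithm's choice costs no more than this solution. Offered jobs outside $J(b)$ are postponed by both, and their terms cancel. Let $N(b)$ be the set of jobs for which $b$ is the second-to-last offer. Using $f_j(6\tau)\le f_j(F_j^*)$ for $j\in J(b)\setminus S(b)$, we obtain

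$$P(b)+\sum_{j\in N(b)}f_j(6\tau)\le\sum_iy_i(b)A_i(b)+\sum_{j\in J(b)}f_j(F_j^*).$$

Now sum over $b$. A job that is offered more than once contributes $f_j(6\tau_j/R)=\Psi_j^0$ on the left and $2f_j(F_j^*)$ on the right. A job that is offered only once contributes $f_j(F_j^*)$ on the right. It is dispatched at its first scale, so $6\tau_j/R\le p_j\le F_j^*$ and hence $\Psi_j^0\le f_j(F_j^*)$. Adding this last inequality for all such jobs proves the lemma. □

*Proof of Theorem 1.* Lemmas 6 and 7 and inequality (6) give

$$D+P\le\tfrac12(D+P)+2\,\mathrm{OPT},$$

so $D+P\le4\,\mathrm{OPT}$. The theorem follows from Lemma 5. □

### 3.3 A Lower Bound on a Single Machine

**Theorem 2.** *On one machine with job-dependent costs of index $k$, every randomized online algorithm of speed $s\ge1$ has competitive ratio at least $2^{k/4^s-4s-2}$. Hence a ratio independent of $k$ requires $s\ge(\frac12-o(1))\log_2k$.*

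*Proof.* Take a binary interval tree with $L=\lfloor2s\rfloor+1$ levels and leaves of length $1$. Then $T=2^{L-1}\le4^s$, and there are $n<2T$ nodes. Each node $v$ gives a job with release time $r_v$, size $|v|/2$ and cost

$$f_v(z)=\begin{cases}2^{kd_v/T-k}&\text{if }z\le|v|,\\ 2^{kd_v/T}&\text{if }z>|v|.\end{cases}$$

These functions have index $k$. The total size is $LT/2>sT$, so no schedule of speed $s$ meets all the deadlines $d_v$. By Lemma 3, there is an integer $t\ge1$ such that the algorithm's expected cost on $J_t$ is at least $2^{kt/T}/n$.

Now consider $J_t$ offline. The jobs $u$ with $d_u\ge t$ have intervals containing $[t-1,t)$, so there is at most one of them on each level. Give them priority over all other jobs, shortest interval first. Each of them has flow-time at most $|u|/2+|u|/4+\dots\le|u|$, and so costs at most $1$. Every other job costs at most $2^{k(t-1)/T}$, whenever it is completed.

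Hence $\mathrm{OPT}\le n2^{k(t-1)/T}$. The ratio is at least $2^{k/T}/n^2\ge2^{k/4^s-4s-2}$. □

## 4 Weighted $\ell_k$-Norm of Flow-Time

**The Problem.** We minimize $\bigl(\sum_jw_jF_j^k\bigr)^{1/k}$ on unrelated machines, where $w_j>0$. The ratios in this section refer to the norm.

**Corollary 1.** *At speed $2000+104\log_2k$, the algorithm is $4^{1/k}$-competitive. At every speed $s\ge4000$, a suitable choice of $R$ makes it $4k^{208/s}$-competitive.*

*Proof.* With $f_j(z)=w_jz^k$, Theorem 1 gives the ratio $4^{1/k}R/2$. For the first claim take $R=2$. For the second take $R=\max\{2,\lceil k^{208/s}\rceil\}$, so that $104\log_Rk\le s/2$ and $R\le2k^{208/s}$. □

Delayed dispatch is essential here, as the argument of [6] shows. For an integer $k$, start with $2^k$ active machines. In each of $k$ rounds at time $0$, pair the active machines and present one unit job of unit weight per pair, which can run only on that pair. The machine that receives the job stays active. A deterministic algorithm that dispatches on arrival puts $k$ jobs on one machine, so its norm is at least $k/s$. The opposite choices give norm less than $2$. Such an algorithm therefore needs speed $\Omega(k)$ for a constant ratio.

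The next theorem shows that Corollary 1 has the right dependence on $k$ and $s$, even when dispatch may be delayed and jobs may migrate.

**Theorem 3.** *Let $s\ge1$, $L=\lceil8s\rceil$ and $k\ge2^L$. Every randomized online algorithm of speed $s$ has competitive ratio at least $k^{1/L}/128$ for the weighted $\ell_k$-norm on some number $m\le2^k$ of machines. This holds even if each job can run on only two machines and has the same size on both. In particular, a ratio independent of $k$ and $m$ requires $s=\Omega(\log k)$.*

*Proof.* Let $N$ be the largest even integer not exceeding $k^{1/L}$, so that $N\ge k^{1/L}/2$. Take an $N$-ary interval tree with $L$ levels. Its node set $V$ has fewer than $N^L\le k$ elements. The machines are the vectors of $\{0,1\}^V$. We write $x^v$ for the vector $x$ with coordinate $v$ flipped.

Choose $\beta\in\{0,1\}^V$ uniformly at random. Call a machine $x$ *alive at $v$* if $x_u=\beta_u$ for all nodes $u$ with $d_u\le r_v$. Put $p_v=|v|/N$. For every node $v$ and every pair $\{x,x^v\}$ of machines alive at $v$, release one job at each of the times

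$$r_v,\quad r_v+p_v,\quad\dots,\quad r_v+(N/2-1)p_v .$$

These jobs can run only on $x$ and $x^v$. They have size $p_v$ and weight $p_v^{-k}$. There are at most $k^22^k\le8^k$ jobs in total.

*The offline schedule.* Assign each job of node $v$ to the machine $x$ of its pair with $x_v\ne\beta_v$. Suppose $x$ receives jobs of two nodes $u$ and $v$. Then $d_u\le r_v$ is impossible, because $x_u\neq\beta_u$ and $x$ is alive at $v$. By symmetry, $u$ and $v$ are nested. So the nodes whose jobs go to $x$ form a chain. Machine $x$ gives priority to deeper nodes, and uses first-in-first-out order within a node.

We show by induction from the deepest node that every job of $v$ has flow-time at most $2p_v$, and hence finishes by $d_v$. The jobs of deeper nodes of the chain are all processed within one child of $v$, so they take time at most $p_v$. Without them, every job of $v$ on $x$ would have flow-time exactly $p_v$. This proves the claim. The offline norm is therefore at most $(8^k2^k)^{1/k}=16$.

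*The online schedule.* Let $G$ be the event that, for every $v$, all jobs of $v$ finish by $d_v$. Fix the algorithm's random bits. On the input determined by $\beta$, let $Z_v(\beta)$ be the work that machine $\beta$ performs on jobs of $v$ before time $d_v$.

The input before time $d_v$ does not depend on $\beta_v$. So $Z_v(\beta)+Z_v(\beta^v)$ is the total work done before $d_v$ on the jobs of $v$ that belong to the pair $\{\beta,\beta^v\}$. If $G$ holds, this work equals $|v|/2$. Averaging over $\beta$ and the random bits gives $\mathbb E[Z_v]\ge\Pr[G]\,|v|/4$.

Machine $\beta$ performs at most $sT$ work before time $T$, and $\sum_v|v|=LT$. Hence $\Pr[G]\le4s/L\le1/2$. If $G$ fails, some job of some node $v$ has flow-time at least $Np_v/2$, and the norm is at least $N/2$. So for some fixed $\beta$ the expected norm is at least $N/4$. The ratio is at least $N/64\ge k^{1/L}/128$. □

## 5 Arbitrary Cost Functions of Flow-Time

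**The Problem.** We minimize $\sum_jw_jf(F_j)$, where $f$ is one non-decreasing function, known in advance and not subject to any growth condition. On a single machine, Highest Density First (HDF) is $(2+\epsilon)$-speed, $O(1)$-competitive for each fixed $\epsilon>0$ and every such $f$ [14].

**Theorem 4.** *On $m$ unrelated machines:*

*(a) for every $f$, there is a $3m$-speed, $O(1)$-competitive algorithm;*

*(b) for $f(z)=e^z-1-z$ and $m\ge3$, no randomized online algorithm of speed $s<m/(144\log_2^2m)$ has a bounded competitive ratio.*

*Proof of (a).* Consider a virtual single machine on which job $j$ has size $p_j$. At speed $m$, it can complete every job no later than the offline $m$-machine schedule does. Simulate HDF on the virtual machine at speed $3m$, and run the selected job on its fastest real machine. The claim follows from [14]. □

For (b), we build an instance whose deadlines cannot all be met at speed $s$. The weights are chosen so that missing any deadline is very expensive compared with the optimum for the jobs released before it.

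**The Instance.** Let $M=2^q$ be the largest power of two not exceeding $m-1$, and put $c=M/q$. We use the machines $0,1,\dots,M$. Take an $M$-ary interval tree with $M$ levels and leaves of length $\ell\ge2$. Identify a node of depth $a$ with its sequence of child numbers $(x_1,\dots,x_a)\in\{1,\dots,M\}^a$.

Let $\nu(e)$ be the exponent of the largest power of two dividing the integer $e$. For $v=(x_1,\dots,x_a)$, define

$$y_0(v)=c,\qquad y_i(v)=\max\{2^{\nu(e)}:1\le e\le a,\ x_e=i\}\quad(1\le i\le M),$$

where the maximum of the empty set is $0$. These prices do not decrease from a node to its children. Each node $v$ gives one job, with release time $r_v$ and

$$p_{iv}=\frac{c\,|v|}{48\,y_i(v)},\qquad w_v=e^{(r_v-|v|)/2}.$$

Here $p_{iv}=\infty$ if $y_i(v)=0$.

**Lemma 8.** *A schedule of speed $s$ that completes every job $v$ by time $d_v$ has $s\ge M/(48+24q^2)$.*

*Proof.* Let $y_i(t)$ be the price of machine $i$ at the leaf containing $t$. Then

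$$\sum_iy_i(t)\le c+\sum_{e=1}^{M-1}2^{\nu(e)}=c+\frac{qM}{2}=c\Bigl(1+\frac{q^2}{2}\Bigr).$$

Charge $y_i(t)$ for each unit of work done on machine $i$ at time $t$. During the interval $v$ we have $y_i(t)\ge y_i(v)$, so job $v$ is charged at least $c|v|/48$. Since $\sum_v|v|=MT$, we get $cMT/48\le sTc(1+q^2/2)$. □

**Lemma 9.** *For every node $u$, the jobs in the subtree of $u$ can be assigned so that each machine has load at most $|u|/48$.*

*Proof.* Assign job $u$ to machine $0$, where its size is $|u|/48$. Let $a$ be the depth of $u$. For $a'>a$, let $e(a')$ be the integer in $(a,a']$ with the largest value of $\nu$. It is unique, because between two distinct odd multiples of $2^g$ lies a multiple of $2^{g+1}$. Assign each descendant $(x_1,\dots,x_{a'})$ of $u$ to machine $x_{e(a')}$.

Fix a machine $i\ge1$. Since $e(a')>a$, the descendants of depth $a'$ assigned to $i$ have total length $|u|/M$. They contribute load at most $c|u|/(48M2^{\nu(e(a'))})$.

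If $\nu(e(a'))=g$, then $e(a')$ is the first multiple of $2^g$ after $a$, and $e(a')\le a'<e(a')+2^g$. So at most $2^g$ depths $a'$ have this value of $g$. Summing over $g=0,\dots,q-1$, the load of $i$ is at most $qc|u|/(48M)=|u|/48$. □

*Proof of Theorem 4(b).* We have $M\ge m/2$ and $1\le q\le\log_2m$, so $s<M/(48+24q^2)$. Let $n$ be the number of nodes, which depends only on $m$. By Lemmas 3 and 8, some job $v$ misses the deadline $t=d_v$ on $J_t$ with probability at least $1/n$. Since $f(z)\ge e^z/2$ for $z\ge2$, the expected cost of the algorithm on $J_t$ is at least

$$\frac{w_ve^{|v|}}{2n}=\frac{e^{t/2}}{2n}.$$

We now construct an offline schedule for $J_t$. For $u\in J_t$, put $\alpha_u=t-r_u+|u|\ge\ell$. Say that $u$ has *class* $g$ if $2^{g-1}<\alpha_u\le2^g$.

A job of class $g$ has $|u|\le2^g$ and $r_u\in[t-2^g,t)$. It therefore lies in the subtree of a maximal node of length at most $2^g$ that meets $[t-2^g,t)$. These maximal nodes are disjoint and have total length at most $3\cdot2^g$. By Lemma 9, the jobs of class $g$ can be assigned with load at most $2^g/16$ on each machine.

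Do this for every class, and let each machine give priority to lower classes. The flow-time of a job $u$ of class $g$ is at most the total load of the classes up to $g$ on its machine. This is at most $2^g/8\le\alpha_u/4$. Since $w_u=e^{(t-\alpha_u)/2}$ and $f(z)\le e^z$, the job costs at most

$$e^{t/2-\alpha_u/4}\le e^{t/2-\ell/4}.$$

The competitive ratio is thus at least $e^{\ell/4}/(2n^2)$. With $m$ fixed, this tends to infinity as $\ell$ grows. □

## 6 Conclusion and Further Directions

For machine-independent costs of index $k$, speed $\Theta(\log k)$ is necessary and sufficient for a competitive ratio independent of $k$. The upper bound allows unrelated machines and a different cost function for every job. The lower bound already holds on one machine with job-dependent costs, and on unrelated machines with the common cost $z^k$. Without a growth condition, the worst-case speed needed for a common cost function is linear in $m$ up to a factor $O(\log^2m)$.

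Three questions remain. The first is whether Theorem 1 extends to costs that depend on the machine, where the machines would disagree on how long a job can afford to wait. The second is to close the logarithmic gap in Theorem 4. The third is whether speed $O(\log k)$ suffices when processing times are not known at release.
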